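\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,booktabs,tabularx}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cale}{\ensuremath{\mathcal{E}}}
\newcommand{\EP}[3]{\begin{center}{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule \multicolumn{2}{c}{\textsc{#1}}\\ \midrule
{\bf Given:} & #2\\[1mm] {\bf Task:} & #3\\ \bottomrule
\end{tabularx}}\end{center}}

\begin{document}
\title{Lattice-Based Typical-Case Hardness of\\ Electoral Control by Partition of Voter Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erd\'elyi, Hemaspaandra, and Hemaspaandra made control by partition more
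realistic in three ways: parts of equal size, more than two parts, and groups
of voters that cannot be split. They asked what happens when these features
are combined, and whether hardness can be proved for typical elections.

We show that the combination yields typical-case hardness for every
nontrivial polynomial-time computable scoring rule, including plurality. We
assume that the shortest independent vectors problem in lattices is hard to
approximate within polynomial factors in the worst case. Let there be
$m\to\infty$ candidates and $n$ groups of $s\ge n$ voters each, with $n$ and
$s$ polynomial in $m$, to be divided into $k$ equal districts. Let all votes
be independent and uniformly random. If $k\le\sqrt n/m^9$, an efficient
algorithm makes the overall winner carry every district with probability
tending to one. If $m^9\sqrt n\le k\le n/m^{17}$, such a division still
exists with probability tending to one, but every efficient algorithm finds
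one with only negligible probability. In that range, the best efficient
algorithm gives up $k^2/n$ districts, up to factors polynomial in $m$.

In the same range, for suitable nonuniform distributions of independent
votes, we prove the same kind of hardness for winning a ties-promote runoff
and, under plurality, for winning a majority of the districts. We also give a
distribution on which the original two-part, adding, and deleting problems
for plurality with groups almost always have solutions that are hard to find.
\end{abstract}

\section{Introduction, Motivation, and Discussion}\label{s:intro}

Bartholdi, Tovey, and Trick~\cite{btt} proposed that computational complexity
might protect an election from its own chair. A way of dividing the voters
that makes the chair's favorite win is of no use to a chair who cannot find
it. The evidence for such protection consists almost entirely of NP-hardness
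theorems, and these leave open whether the chair has any trouble with a
typical election. For manipulation by voters there are strong general results
saying that typical instances are easy~\cite{cs,pr,fkn}. For control,
heuristics have been tried on random elections, often with
success~\cite{rs-exp}. Rothe and Schend~\cite{rs} survey these challenges.

Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{ehh} raised a second
objection to the classic theory of partition. Actual districts have nearly
equal populations, there are many of them, and they are assembled from units,
such as precincts, that may not be split. They introduced equipartition,
multipartition, and partition by groups to capture these features, and
analyzed each separately. Their open directions include combining the models,
making the number of parts a part of the input, and proving typical-case
hardness.

This paper shows that the first two of those directions lead to the third.
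There are $m$ candidates and $n$ groups of $s$ voters each, and the chair
must form $k$ districts of $n/k$ groups each. All parameters are polynomial
in $m$. All our hardness results rest on one standard assumption of
cryptography, the worst-case hardness of approximating a lattice problem
(Section~\ref{s:defs}). The first three results below assume $s\ge n$, and
their hardness claims assume $m^9\sqrt n\le k\le n/m^{17}$.

Our main result, Theorem~\ref{t:sweep}, is about impartial culture, in which
votes are independent and uniformly random. It holds for every nontrivial
polynomial-time computable scoring rule. The chair wants the overall winner
to carry every district. Up to factors polynomial in $m$, an unbounded chair
can do this for as many as $n$ districts, and an efficient chair for only
$\sqrt n$. Beyond that threshold an efficient chair must give up about
$k^2/n$ districts, and we give an algorithm that matches this bound.

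Theorem~\ref{t:runoff} treats the goal used in~\cite{btt,ehh}, which is to
win a runoff among the district winners. For each such scoring rule, in the
ties-promote model, we give a vote distribution under which a successful
partition almost always exists and can almost never be found efficiently.
Each ranking has probability $(1\pm O(m^{-2}))/m!$ under this distribution.

Theorem~\ref{t:seats} treats the traditional goal of gerrymandering. Under
plurality, there is an interval of support levels at which the candidate with
the \emph{fewest} votes can almost always be given a majority of the
districts, but almost never by an efficient chair.

Finally, Theorem~\ref{t:two} returns to the three plurality problems with
groups that are proved NP-complete in~\cite{ehh}: partition into two parts,
adding groups, and deleting groups. We prove typical-case hardness for all
three, on a distribution in which the chair's favorite has the same number of
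supporters in every group.

Earlier hardness results for groups and districts concern the worst case.
Besides~\cite{ehh}, they include the work of Maushagen and Rothe on partition
under veto and other scoring rules~\cite{mr17,mr18}, work on combinatorial
voter control~\cite{bcfnt,kkzbc}, and work on redistricting~\cite{llr,efps}.
Xia and Zheng~\cite{xz} prove smoothed hardness for computing Kemeny and
Slater rankings, which is a winner-determination problem. We know of no
earlier theorem giving typical-case hardness of control by partition under a
standard election system. Technically, the closest work is that of Vafa and
Vaikuntanathan~\cite{vv}, who derive the average-case hardness of balancing
random vectors from worst-case lattice problems, following
Ajtai~\cite{ajtai} and Micciancio and Regev~\cite{mr07}.
Section~\ref{s:heats} explains what we take from that line of work.

Section~\ref{s:meaning} discusses how the results should be read, and
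Section~\ref{s:defs} gives definitions. Section~\ref{s:heats} states the two
theorems on which everything else rests. The next four sections give the four
results above. After the conclusions, an appendix proves the statements of
Section~\ref{s:heats}.

\section{Meaning of Typical-Case Hardness}\label{s:meaning}

Our theorems are about search. On our hard distributions the attack is nearly
always possible, so always answering ``yes'' is an excellent heuristic for
the decision problem. But a chair has to produce the districts. Hemaspaandra,
Hemaspaandra, and Menton~\cite{hhm} stressed this distinction, and under a
complexity assumption they separated search from decision for specially
constructed election systems. Here a typical-case version of that separation
occurs for plurality.

A hardness claim of this kind needs two halves. It is uninteresting that
algorithms fail on elections in which there is nothing to find. So in each
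case we prove, unconditionally, that the attack almost always exists. No
solution is planted in the input.

The results have limits. They are asymptotic in the number of candidates, and
the polynomials are large: the many-district results need $n\ge m^{52}$. We
have chosen short proofs over small exponents, and we make no claim about
elections of present-day size. As in~\cite{ehh}, districts are subject to no
geographic constraints. Also, only Theorem~\ref{t:sweep} uses exactly
impartial culture. The other theorems use the distributions stated in them.

\section{Definitions}\label{s:defs}

A vote is a linear order of the candidate set $C$, and $m=|C|$. A
\emph{scoring rule} gives, for each $m$, a rational vector
$\alpha_1\ge\dots\ge\alpha_m$ computable in time polynomial in $m$. A
candidate receives $\alpha_j$ points from each vote ranking it $j$th, and the
candidates with the most points are the winners. We consider only
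\emph{nontrivial} rules, those with $\alpha_1>\alpha_m$ for all large $m$,
and we rescale each nonconstant vector so that $\alpha_1=1$ and $\alpha_m=0$.
Plurality is the rule $(1,0,\dots,0)$. The \emph{lead} of $p$ over $c$ is the
score of $p$ minus that of $c$.

The voters come in $n$ groups of $s$ voters each. We write $Y_i\in[0,s]^C$
for the score vector of group $i$, and $Y(S)=\sum_{i\in S}Y_i$. The norm
$\|\cdot\|$ is the maximum norm. A \emph{plan} is a partition of the groups
into $k$ \emph{districts} of $r=n/k$ groups each. A candidate \emph{carries}
a district if it is the sole winner there, and \emph{sweeps} a plan if it
carries all $k$ districts.

Throughout, $n,s,k,r$ are positive integers that are polynomially bounded in
$m$ and computable in time polynomial in $m$. All inequalities are asserted
for sufficiently large $m$. A quantity is \emph{negligible} if it is
$m^{-\omega(1)}$. An event holds \emph{with overwhelming probability}
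(w.o.p.) if its failure probability is negligible. \emph{Efficient} means
probabilistic polynomial-time. A search problem is \emph{typically hard} on a
distribution if w.o.p.\ a solution exists, yet every efficient algorithm
finds one with only negligible probability.

A \emph{culture} is a distribution over votes, one for each $m$, from which
the voters draw independently. \emph{Impartial culture} (IC) is the uniform
distribution. A culture is \emph{noisy} if it equals
$\frac12\mathrm{IC}+\frac12\nu$ for some $\nu$ that can be efficiently
sampled with negligible error. IC itself is noisy. We write $\TV$ for total
variation distance.

In the shortest independent vectors problem (SIVP) one is given a basis of a
$d$-dimensional lattice, and seeks $d$ linearly independent lattice vectors
whose maximum Euclidean length is as small as possible.

\medskip\noindent{\bf Lattice Assumption.}\quad
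\emph{There is no constant $c$ and efficient algorithm that, for infinitely
many $d$, approximates SIVP within a factor $d^c$ with probability at least
$2/3$ on every $d$-dimensional input.}\medskip

We use two known theorems. The first is Ajtai's worst-case to average-case
reduction~\cite{ajtai,mr07}, in the form given by Gentry, Peikert, and
Vaikuntanathan.

\begin{theorem}[\cite{gpv}]\label{t:sis}
Let $t,\beta,q$ be polynomially bounded, efficiently computable functions of
$d$, with $q$ prime and $q\ge\beta\cdot\omega(\sqrt{d\log d})$. Under the
Lattice Assumption, every efficient algorithm given a uniformly random
$A\in\Z_q^{d\times t}$ has only negligible probability of finding a nonzero
$z\in\Z^t$ with $Az\equiv0\pmod q$ and $\|z\|_2\le\beta$.
\end{theorem}

The second is the Steinitz lemma, with the bound of Grinberg and
Sevast'yanov.

\begin{theorem}[\cite{gs}]\label{t:steinitz}
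Any finite list of vectors in $\R^m$ that have norm at most $K$ and sum to
zero can be ordered so that every prefix sum has norm at most $mK$.
\end{theorem}

Their proof builds the order by taking, once per vector, a vertex of an
explicit polytope. So for rational vectors the order can be found in
polynomial time.

\section{Balanced Districts and Dead Heats}\label{s:heats}

A candidate with a small overall lead can sweep only if that lead is spread
very evenly. This section says that almost perfectly even plans exist, and
that it is hard to find even one district in which the race is very close.
The proofs are in the appendix.

Fix a scoring rule and a candidate $a$, called the \emph{anchor}. For
$c\ne a$, let $u_c\in\R^C$ have entry $1$ at $c$, entry $-1$ at $a$, and $0$
elsewhere. Put
\[
W=\sqrt s/m^2\qquad\text{and}\qquad\delta=\sqrt s/m^4 .
\]

\begin{lemma}\label{l:basic}
Let $Y$ be the score vector of $N$ votes drawn from a noisy culture, where
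$N\ge m^4$ is polynomially bounded.
\begin{enumerate}
\item W.o.p., $\|Y-\E Y\|\le\sqrt{mN}$.
\item For $c\ne a$ and integers $|w|\le\sqrt N/m^2$, we have
$\TV(Y,Y+wu_c)=O(1/m)$.
\item For $x\ge1$, the probability that some two candidates have scores
within $x$ of each other is $O(xm^3/\sqrt N)$.
\end{enumerate}
\end{lemma}

Call a finitely supported random vector $Y\in[0,s]^C$ \emph{regular} if
\begin{itemize}
\item[(R1)] the sum of its coordinates is constant,
\item[(R2)] w.o.p.\ it is within distance $\sqrt{ms}$ of some fixed vector,
and
\item[(R3)] $\TV(Y,Y+wu_c)=o(1)$, uniformly over $c\ne a$ and integers
$|w|\le W$.
\end{itemize}
By Lemma~\ref{l:basic}, the score vector of a group drawn from a noisy
culture is regular when $s\ge m^4$.

If $Y_1,Y_2,\dots$ are independent copies of a regular vector with mean
$\bar y$, then for each fixed set $S$ of polynomially many indices, w.o.p.,
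\begin{equation}\label{e:conc}
\bigl\|Y(S)-|S|\bar y\bigr\|\le2m\sqrt{|S|s}+1 .
\end{equation}
To see this, condition each copy on the event in (R2) and apply Hoeffding's
inequality. The added $1$ covers the negligible change in the mean.

\begin{theorem}\label{t:exist}
Let $s\ge m^4$ and $r\ge m^{17}$. Let $Y_1,\dots,Y_{kr}$ be independent
copies of a regular vector with mean $\bar y$. W.o.p.\ both of the following
hold.
\begin{enumerate}
\item For every $\Delta\in\R^C$ with coordinate sum zero and
$\|\Delta\|\le5m^2\sqrt{rs}$, there is a set $L\subseteq\{1,\dots,r\}$ of
size $\ell=\lfloor r/2\rfloor$ with $\|Y(L)-\ell\bar y-\Delta\|\le m$.
\item There is a partition of $\{1,\dots,kr\}$ into sets $V_1,\dots,V_k$ of
size $r$ such that every $Y(V_j)$ is within distance $2m$ of
$\frac1k\sum_iY_i$.
\end{enumerate}
\end{theorem}

In the plan given by part~2, any candidate whose overall lead over each rival
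exceeds $4mk$ sweeps.

A \emph{dead heat} is a nonempty set $S$ of groups such that, in $Y(S)$, the
scores of any two candidates other than $a$ differ by at most $\delta$.

\begin{theorem}\label{t:hard}
Let the votes be drawn from a noisy culture, and let $s\ge m^8r^2$. Under the
Lattice Assumption, every efficient algorithm has only negligible probability
of finding a dead heat consisting of at most $r$ groups.
\end{theorem}

Dead heats can be recognized in polynomial time, so it is also hard to find a
plan in which some district is a dead heat. We will combine this with a
simple observation. Suppose $p$ is a winner in each of $k'$ districts. Add up
its leads over all rivals other than $a$ in all these districts (if $p=a$,
over all rivals). The terms are nonnegative, so if the sum is at most
$k'\delta$ then one of the districts is a dead heat.

Very even partitions of random numbers and vectors have been studied
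extensively, usually by moment methods. See~\cite{kklo} for numbers,
\cite{tmr} for vectors and two parts, and~\cite{pittel} for numbers and
several parts. We need the dimension and the number of parts to grow
together, for arbitrary scoring vectors, so we argue differently. The
pigeonhole principle, used as in Beck's partial coloring method~\cite{beck},
gives two sets of groups with almost equal scores. Property (R3) turns this
into two sets whose scores differ by a prescribed vector. A reserve of such
pairs then corrects a rough plan obtained from the Steinitz lemma, in the
spirit of the absorption method~\cite{rrs}.

The proof of Theorem~\ref{t:hard} samples an input whose residues modulo $q$
form a given random matrix. This idea is standard in lattice cryptography,
and Vafa and Vaikuntanathan~\cite{vv} describe it for Gaussian vector
balancing. What is particular to elections is how the matrix is hidden in the
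votes, and the fact that a chair who merely wants to \emph{win} is forced to
balance.

\section{Sweeps under Impartial Culture}\label{s:sweep}

We say that the parameters are in the \emph{many-district range} if
\[
s\ge n\qquad\text{and}\qquad m^9\sqrt n\le k\le n/m^{17}.
\]
For any fixed $\epsilon>0$ and $n\ge m^{17/\epsilon}$, the condition on $k$
holds whenever $n^{1/2+\epsilon}\le k\le n^{1-\epsilon}$. In this range
\begin{equation}\label{e:range}
n\ge m^{52},\qquad m^{17}\le r\le\sqrt n/m^9,\qquad s\ge m^8r^2,\qquad
\sqrt{ns}\ge n>4mk,
\end{equation}
so Theorems~\ref{t:exist} and~\ref{t:hard} both apply.

\begin{theorem}\label{t:sweep}
Fix a nontrivial scoring rule. Draw all votes from IC, and let $p$ be a
candidate with the highest overall score.
\begin{enumerate}
\item If $s\ge n$ and $k\le\sqrt n/m^9$, a polynomial-time algorithm finds a
plan that $p$ sweeps, with probability $1-O(m^{-4})$.
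\item In the many-district range the following hold.
\begin{enumerate}
\item A plan that $p$ sweeps exists with probability $1-O(m^{-13})$.
\item Under the Lattice Assumption, every efficient algorithm has only
negligible probability of finding a plan in which some candidate is a winner
in more than $k-k^2/(m^6n)$ districts. In particular, it almost never finds a
sweep.
\item A polynomial-time algorithm finds, w.o.p., a plan in which $p$ carries
at least $k-\lceil m^7k^2/n\rceil$ districts.
\end{enumerate}
\end{enumerate}
\end{theorem}

Here is the reason for the square root, ignoring factors polynomial in $m$.
The winner's overall lead is about $\sqrt{ns}$, which is $\sqrt{ns}/k$ per
district. The scores of a single group fluctuate by about $\sqrt s$. An
efficient chair can balance districts to within the fluctuation of one group,
and cannot do much better. The two quantities meet at $k=\sqrt n$.

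The groups are essential for plurality. If single voters could be assigned
freely, sorting them by first choice and dealing them out cyclically would
give a sweep whenever all the winner's leads exceed $2k$.

\medskip
\begin{proofs}
All candidates have the same expected score. By Lemma~\ref{l:basic}(1),
w.o.p.\ each group's vector is within $\sqrt{ms}$ of its mean and the total is
within $\sqrt{mns}$ of its mean. Assume that this is so.

We first describe a procedure that divides any $k'r$ of the groups into $k'$
districts. Subtract the average of these groups from each of their vectors.
The results sum to zero and have norm at most $2\sqrt{ms}$. Order them by
Theorem~\ref{t:steinitz} and cut the order into consecutive runs of length
$r$. Each district is then within $4m^{3/2}\sqrt s$ of the average district.
So $p$ carries all $k'$ districts if each of its leads in these groups
exceeds $8k'm^{3/2}\sqrt s$.

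\emph{Part 1.} Apply the procedure to all the groups. By
Lemma~\ref{l:basic}(3) with $N=ns$, some lead of $p$ is too small with
probability $O(km^{9/2}/\sqrt n)=O(m^{-4})$.

\emph{Part 2(a).} By Theorem~\ref{t:exist}(2), it suffices that every lead of
$p$ exceed $4mk$. By Lemma~\ref{l:basic}(3), this fails with probability
$O(m^4k/\sqrt{ns})=O(m^{-13})$.

\emph{Part 2(b).} By Theorem~\ref{t:hard}, it suffices to consider a plan in
which no district is a dead heat. Let $c$ be any candidate, and let $\lambda$
be the number of districts in which $c$ is not a winner. For a set $S$ of
groups, let $Z(S)$ be the sum of the leads of $c$ over its rivals in $S$. In
a district in which $c$ is a winner, $Z>\delta$. In any district,
$Z\ge-2mr\sqrt{ms}$. For the set of all groups, $Z\le2m\sqrt{mns}$. Since $Z$
is additive,
\[
(k-\lambda)\delta\le2m^{3/2}\sqrt s\,(\sqrt n+\lambda r),
\quad\text{that is,}\quad
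k-\lambda\le2m^{11/2}(\sqrt n+\lambda r).
\]
We have $2m^{11/2}\sqrt n\le k/2$, so
$\lambda\ge k/(6m^{11/2}r)\ge k^2/(m^6n)$.

\emph{Part 2(c).} Call a group \emph{hostile} to $c$ if every other candidate
outscores $c$ in it by at least $\sqrt s/m^5$. By Lemma~\ref{l:basic}(3), a
group is hostile to some candidate with probability $1-O(m^{-2})$. By
symmetry and the Chernoff bound, w.o.p.\ every candidate has at least
$n/(2m)$ hostile groups.

Let $\lambda=\lceil m^7k^2/n\rceil=\lceil m^7k/r\rceil$. Then
$\lambda r\le m^7k+r\le n/(2m)$. Fill $\lambda$ districts with groups hostile
to $p$. The overall leads of $p$ are nonnegative, so in the remaining groups
each of its leads is at least $\lambda r\sqrt s/m^5\ge m^2k\sqrt s$. The
procedure makes $p$ carry the remaining $k-\lambda$ districts.
\end{proofs}

\section{Multipartition with a Runoff}\label{s:runoff}

Imposing all three models of~\cite{ehh} at once gives the following problem,
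which we state in search form.

\EP{\cale-CCEMPVG-TP (Control by Equi-Multipartition of Voter Groups)}
{Candidates $C$, voters $V$ divided into $n$ groups of equal size, a divisor
$k$ of $n$, and a candidate $p\in C$.}
{Find a plan with $k$ districts such that $p$ is the sole \cale-winner of
$(F,V)$, where $F$ is the set of candidates who are \cale-winners in at least
one district.}

In the runoff $(F,V)$, the votes are restricted to $F$ and the scoring vector
of length $|F|$ is used. The suffix TP (ties promote) records that all tied
winners of a district advance. In the alternative model TE (ties eliminate),
only a sole winner advances~\cite{hhr}.

\begin{theorem}\label{t:runoff}
Suppose that the Lattice Assumption holds. For every nontrivial scoring rule
$\cale$ and all parameters in the many-district range, there is an
efficiently samplable culture, giving each vote probability
$(1\pm O(m^{-2}))/m!$, on which {\rm\cale-CCEMPVG-TP} is typically hard.
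\end{theorem}

In this culture $p$ has a narrow overall lead but would lose every contested
runoff that can arise. So the chair has to keep all rivals out of the runoff.

\medskip
\begin{proofs}
Fix distinct candidates $p$ and $a$, and call the others \emph{ordinary}. Let
$\bar\alpha\in[1/m,1]$ be the average of $\alpha_1,\dots,\alpha_m$. Choose
$j$ with $\gamma=\alpha_j-\alpha_{j+1}\ge1/m$. Put
\[
\epsilon=m^{-5},\qquad
\kappa=\frac{m}{\lfloor\sqrt{ns}\rfloor},\qquad
g=\frac{\epsilon m\bar\alpha}{m-1}+\kappa,\qquad
\eta=\frac{m(m-1)g}{\gamma}.
\]
Then $m^{-6}\le g\le2m^{-5}$ and $\eta\le2m^{-2}$. A voter draws a uniformly
random order and then does exactly one of the following.
\begin{itemize}
\item With probability $\epsilon$, exchange $p$ with the last candidate.
\item With probability $\eta$, check whether $a$ is in position $j$ and $p$ in
position $j+1$, and exchange them if so.
\item Otherwise, keep the order.
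\end{itemize}
This culture is noisy. The first two operations produce distributions of
density at most $m$ and at most $2$ relative to IC, which gives the stated
bound on the probabilities of votes.

The expected score per vote of an ordinary candidate is
$\mu=\bar\alpha+\epsilon\bar\alpha/(m-1)$. That of $a$ is $\mu-g$, and that of
$p$ is $\bar\alpha-\epsilon\bar\alpha+g=\mu+\kappa$. We claim that w.o.p.\ the
following hold.
\begin{enumerate}
\item In every group, $p$ outscores $a$.
\item Every overall lead of $p$ is at least $\sqrt{ns}$, and its lead over
each ordinary candidate is at most $2m\sqrt{ns}$.
\item If $p\in F\subseteq C-\{a\}$ and $|F|\ge2$, then $p$ is not the sole
winner of $(F,V)$.
\end{enumerate}
The first two follow from Lemma~\ref{l:basic}(1), since $sg>2\sqrt{ms}$ and
$ns\kappa=(1+o(1))m\sqrt{ns}$.

The third is immediate if the scoring vector of length $|F|$ is constant.
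Otherwise, note that the second operation does not affect the order on $F$.
So a vote restricted to $F$ is uniform with probability $1-\epsilon$, and is
uniform subject to ranking $p$ last with probability $\epsilon$. A fixed
$c\in F-\{p\}$ therefore has expected lead at least $\epsilon/m=m^{-6}$ over
$p$ per vote. By Hoeffding's inequality, $c$ fails to outscore $p$ with
probability at most $\exp(-ns/(2m^{12}))$. The sum of these probabilities
over the at most $2^m$ sets $F$ is negligible.

By (1), $a$ never reaches the runoff. Every district sends at least one
candidate to the runoff, so by (3) a plan is successful if and only if $p$
sweeps it. By (2), \eqref{e:range}, and Theorem~\ref{t:exist}(2), such a plan
exists w.o.p. On the other hand, the overall leads of $p$ over the ordinary
candidates sum to at most $2m^2\sqrt{ns}\le k\delta$. So every plan that $p$
sweeps contains a dead heat, and Theorem~\ref{t:hard} applies.
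\end{proofs}

\section{Winning a Majority of the Districts}\label{s:seats}

We now drop the runoff and let each district fill one seat by plurality. Let
$\mu_\rho$ be the culture in which a voter ranks $p$ first with probability
$\rho$, and the vote is uniform conditional on whether $p$ is first. Thus
$\mu_{1/m}$ is IC. For $1/(2m)\le\rho\le1/m$, the culture $\mu_\rho$ is a
mixture giving weight $m\rho\ge1/2$ to IC and the rest to $\mu_0$. It is
therefore noisy when $\rho$ is an efficiently computable rational.

\begin{theorem}\label{t:seats}
Consider plurality in the many-district range. There is an interval
$I\subseteq(1/(2m),1/m)$ of length at least $1/(4m^6r\sqrt s)$ that contains
a rational computable in time polynomial in $m$. For every such choice of
$\rho\in I$, the following hold under $\mu_\rho$.
\begin{enumerate}
\item W.o.p., $p$ has strictly fewer votes than every other candidate, and
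yet there is a plan in which $p$ carries more than half of the districts.
\item Under the Lattice Assumption, every efficient algorithm has only
negligible probability of finding a plan in which $p$ is a winner in more
than half of the districts.
\end{enumerate}
\end{theorem}

The interval lies just above the support level at which the better half of
the groups contains enough votes for $p$. It is narrow, but it is longer by a
factor of at least $m^3/4$ than $1/\sqrt{ns}$, which bounds the standard
deviation of $p$'s vote share.

\medskip
\begin{proofs}
\emph{The interval.} Put $k'=\lfloor k/2\rfloor+1$, $n'=k'r$, and
$\theta=\frac12+m/\lfloor\sqrt n\rfloor$. By~\eqref{e:range},
\begin{equation}\label{e:theta}
m\sqrt n/2\le\theta n-n'\le2m\sqrt n .
\end{equation}
Let $X\sim\mathrm{Bin}(s,\rho)$ be the number of votes for $p$ in a group.
Choose an integer $\tau$ and a probability $\pi$ so that the following rule
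\emph{selects} a group with probability exactly $\theta$: select it if
$X>\tau$, select it with probability $\pi$ if $X=\tau$, and otherwise do not.
Define
\[
\varphi(\rho)=\E[X\mid\text{selected}]-s/m .
\]
This rule maximizes the conditional mean of $X$ among all events of
probability $\theta$. Coupling the binomials monotonically therefore gives
\begin{equation}\label{e:lip}
0\le\varphi(\rho')-\varphi(\rho)\le2s(\rho'-\rho)\qquad(\rho\le\rho').
\end{equation}
The variance of $X$ is at most $s/4$, so
\begin{equation}\label{e:phi}
\varphi(\rho)\le s\rho-s/m+\E|X-s\rho|/\theta\le s\rho-s/m+\sqrt s .
\end{equation}
In particular $\varphi(1/(2m))<0$. At $\rho=1/m$ the standardized binomial
tends to a normal distribution and is uniformly integrable. As
$\theta\to1/2$, we get
$\varphi(1/m)=(\sqrt{2/\pi_0}+o(1))\sqrt{s/m}\ge\sqrt s/m$, where
$\pi_0=3.14\ldots$\,.

Let $\psi=\sqrt s/(m^6r)$, and note that $\psi\ge m^3\sqrt{s/n}\ge m^3$. Let
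$I$ be the set of $\rho$ with $\psi/2\le\varphi(\rho)\le\psi$. By the above,
$I$ is an interval inside $(1/(2m),1/m)$ of length at least
$\psi/(4s)\ge1/s$. Since $\varphi$ can be evaluated exactly in polynomial time
at multiples of $1/s$, a point of $I$ can be found by trying them all. Fix
$\rho\in I$ as in the statement.

\emph{Part 1.} By~\eqref{e:lip},
$s/m-s\rho\ge(\sqrt s/m-\psi)/2\ge\sqrt s/(3m)$. So each rival's expected
total exceeds that of $p$ by at least $n\sqrt s/(3m)>2\sqrt{mns}$. By
Lemma~\ref{l:basic}(1), $p$ is last w.o.p.

We next check that the score vector of a group, conditioned on the group
being selected, is regular. (R1) and (R2) are inherited, since
$\theta\ge1/2$. For (R3), let $P$ be the unconditioned mass function, let
$f(y)$ be the probability of selecting a group with vector $y$, and let
$v=wu_c$. As $f$ is a nondecreasing function of $y(p)$, the difference
$f(y+v)-f(y)$ never changes sign. Hence
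\begin{align*}
\sum_y\bigl|f(y)P(y)-f(y-v)P(y-v)\bigr|
&\le2\,\TV(Y,Y+v)+\bigl|\E f(Y+v)-\E f(Y)\bigr|\\
&\le3\,\TV(Y,Y+v).
\end{align*}
The conditional mass function is $fP/\theta$, so (R3) follows.

Imagine the sequence of groups continued indefinitely. The first $n'$
selected groups are independent with this conditional distribution. By
\eqref{e:theta} and Hoeffding's inequality, w.o.p.\ they are all among the
$n$ actual groups. The rivals are symmetric, so the expected lead of $p$ over
each rival in a selected group is $\varphi(\rho)m/(m-1)\ge\psi/2$.
By~\eqref{e:conc}, w.o.p.\ each lead of $p$ in these $n'$ groups is at least
\[
n'\psi/2-5m\sqrt{ns}\ge(m^3/4-5m)\sqrt{ns}>4mk' .
\]
Theorem~\ref{t:exist}(2) divides them into $k'$ districts that $p$ carries.
Divide the other groups arbitrarily.

\emph{Part 2.} Let $X_i$ be the number of votes for $p$ in group $i$. For
\emph{every} set $S$ of $n'$ groups,
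\begin{equation}\label{e:dual}
\sum_{i\in S}(X_i-s/m)\le n'(\tau-s/m)+\sum_{i=1}^n\max(X_i-\tau,0).
\end{equation}
Since $\E\max(X-\tau,0)=\theta(\varphi(\rho)+s/m-\tau)$, the right side has
mean
\[
\theta n\varphi(\rho)+(n'-\theta n)(\tau-s/m).
\]
Both $\Pr[X\ge\tau]$ and $\Pr[X\le\tau]$ exceed $1/4$, so Chebyshev's
inequality gives $|\tau-s\rho|\le\sqrt s$. By~\eqref{e:phi},
$0\le s/m-s\rho\le\sqrt s$. With~\eqref{e:theta}, the mean is thus at most
$n\psi+4m\sqrt{ns}$. Changing one vote changes the right side
of~\eqref{e:dual} by at most $1$. By McDiarmid's inequality, w.o.p.\ that side
is at most $n\psi+5m\sqrt{ns}\le2n\psi$.

Now suppose $p$ is a winner in $k'$ districts, and let $S$ be their union.
The leads of $p$ in $S$ sum to
\[
m\sum_{i\in S}(X_i-s/m)\le2mn\psi=2k\sqrt s/m^5\le k'\delta .
\]
So one of these districts is a dead heat, and Theorem~\ref{t:hard} applies.
\end{proofs}

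\section{Two Parts, Adding Groups, and Deleting Groups}\label{s:two}

We finally consider the search versions of the group problems of~\cite{ehh}.
In each, the goal is to make $p$ the sole winner. In CCPVG the chair splits
the groups into two parts of any sizes, and the winners of the parts who
survive the tie-handling rule meet in a runoff. In CCDVG the chair deletes
whole groups, and in CCAVG the chair adds whole groups from a pool. These
last two problems have a limit on the number of voters deleted or added.

In this section there are $m$ rivals and one further candidate $p$. In the
\emph{second-choice distribution}, every group contains
\begin{itemize}
\item $s$ voters who independently rank the rivals uniformly at random and
insert $p$ in second place, and
\item $\lfloor s/m\rfloor+2$ voters who rank $p$ first and the rivals in a
fixed order.
\end{itemize}
For adding and deleting, the limit is half the number of voters in the $n$
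groups. For adding, all groups are in the pool and there are no other voters.

\begin{theorem}\label{t:two}
Let $n\ge m^{17}$ be even and let $s\ge n^3$. Under the Lattice Assumption,
{\rm Plurality-CCPVG-TE}, {\rm Plurality-CCPVG-TP}, {\rm Plurality-CCAVG},
and {\rm Plurality-CCDVG} are typically hard on the second-choice
distribution. The two partition problems remain so if the parts must have
equal size.
\end{theorem}

\begin{proofs}
Removing $p$ and the voters who rank $p$ first leaves an IC election among
the rivals, in which the rivals have the same plurality scores as before. We
apply Section~\ref{s:heats} to that election, with $k=1$ and $r=n$.

By Theorem~\ref{t:exist}(1) with $\Delta=0$, w.o.p.\ there is a set $L$ of
$n/2$ groups in which each rival has at most $ns/(2m)+m$ votes. In $L$,
candidate $p$ has at least $ns/(2m)+n/2$ votes and is the sole winner. So
adding exactly $L$ succeeds, as does deleting the complement of $L$.

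The partition into $L$ and its complement succeeds too. In the complement,
some rival $c$ has at most the average score of the rivals, and hence has
fewer votes than $p$. So $c$ misses the runoff under either tie-handling
rule, and its supporters vote for $p$ there. W.o.p.\ each rival is ranked
first by $ns/m\pm\sqrt{mns}$ voters. In the runoff no rival gains any votes,
while $p$ has at least $2ns/m-\sqrt{mns}$. So $p$ is the sole winner.

Conversely, every successful action identifies a nonempty set $S$ of groups
in which $p$ is a winner. For adding and deleting, take the resulting
electorate. For a partition into two nonempty parts, take a part that sends
$p$ to the runoff. If one part is empty, take all the groups: under TE, $p$
must win the other part, and under TP, every candidate is in the runoff that
$p$ wins.

The rivals average $|S|s/m$ votes in $S$, and none has more than $p$, who has
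at most $|S|s/m+2n$. So any two rivals differ by at most $2mn\le\delta$, and
$S$ is a dead heat of the IC election. The second-choice instance can be built
efficiently from that election, and $s\ge m^8n^2$. Theorem~\ref{t:hard}
finishes the proof.
\end{proofs}

\section{Conclusions and Open Directions}

Under the Lattice Assumption, and in the parameter ranges stated, control by
partition of voter groups can be hard on almost all elections drawn from very
simple distributions. For sweeps this is so under impartial culture for every
nontrivial scoring rule. There we located both the threshold number of
districts and the loss that an efficient chair must accept, up to factors
polynomial in $m$.

The most immediate question is how far the exponents can be lowered. It would
also be good to know what happens with small groups, and whether a rule such
as Borda gives typical-case hardness with no groups at all. Our proof of
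Theorem~\ref{t:runoff} does not cover ties-eliminate, because in that model a
district in which two rivals tie costs the chair nothing. Finally, one can ask
for comparable theorems when districts must be connected in a given map.

\appendix
\section{Appendix: Additional Proofs}

\subsection{Proof of Lemma~\ref{l:basic}}\label{a:basic}

We first isolate some independent coin tosses inside a noisy culture. For
each voter, toss a coin to decide whether the vote is drawn from IC or from
$\nu$. For $c\ne a$, call a voter \emph{$c$-reversible} if the vote is drawn
from IC and its first and last candidates are $a$ and $c$, in either order.
This has probability $1/(m(m-1))$. By the Chernoff bound, among $N\ge m^4$
voters the number $h_c$ of $c$-reversible ones satisfies, w.o.p.\ for all $c$,
\begin{equation}\label{e:h}
h_c\ge N/(2m^2).
\end{equation}

The \emph{skeleton} records everything about the voters except, for each
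reversible voter, which of its two end candidates is first. Given the
skeleton, these orientations are independent fair coins. Since $\alpha_1=1$
and $\alpha_m=0$,
\begin{equation}\label{e:coins}
Y=U+\sum_{c\ne a}B_cu_c .
\end{equation}
Here $U$ is the score vector obtained when all reversible voters put $a$
first, and $B_c$ counts the $c$-reversible voters who put $c$ first. Given the
skeleton, $U$ is fixed and the $B_c\sim\mathrm{Bin}(h_c,\frac12)$ are
independent.

\medskip
\begin{proofs}
Part~1 is Hoeffding's inequality, which bounds the failure probability by
$2me^{-2m}$.

The distribution $\mathrm{Bin}(h,\frac12)$ is unimodal and its largest mass is
at most $1/\sqrt h$. So shifting it by an integer $w$ moves it by at most
$|w|/\sqrt h$ in total variation. By \eqref{e:h} and~\eqref{e:coins}, the
distance in part~2 is at most $\sqrt2/m$ plus a negligible term.

For part~3, fix two candidates and use one of them as the anchor $a$. Let $c$
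be the other. Given the skeleton and all $B_{c'}$ with $c'\ne c$, the
difference $Y(c)-Y(a)$ is a constant plus $2B_c$. It lies in $[-x,x]$ for at
most $x+1$ values of $B_c$. By~\eqref{e:h}, this has probability
$O(xm/\sqrt N)$. Now sum over all pairs.
\end{proofs}

\subsection{Proof of Theorem~\ref{t:exist}}

\begin{proofs}
\emph{Part 1.} Condition each $Y_i$ on the event in (R2). This changes the
joint distribution and the mean only negligibly, and it preserves (R1) and
(R3). It is therefore enough to treat the conditioned vectors and to prove
the claim with error $m/2+1$ in place of $m$. Each coordinate of $Y_i$ now
lies in a fixed interval of length $K=2\sqrt{ms}$.

For a vector $v$, a \emph{$v$-switch} is a pair $(S,S')$ of disjoint nonempty
index sets of equal size with
\[
\|Y(S)-Y(S')-v\|\le1/r .
\]
A \emph{type} is a vector $\pm2^ju_c$, where $c\ne a$ and $j\ge0$ is an
integer with $2^j\le W$. There are $O(m\log m)\le m^2$ types. A \emph{bundle}
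is a fixed set of $2m^2$ indices.

\smallskip\noindent\emph{Step 1: For each type $v$, a bundle contains a
$v$-switch with probability at least $1/4$.}

Any $m^2$ of the indices contain a $0$-switch. Indeed, classify their
$2^{m^2}$ subsets $S$ by $|S|$ and by the coordinatewise integer part of
$rY(S)$. There are at most $(m^2+1)(m^2sr+1)^m=2^{O(m\log m)}$ classes. So two
distinct subsets share a class, and removing their common elements gives a
$0$-switch.

It follows that fewer than $m^2$ indices of a bundle belong to no $0$-switch
within the bundle. By symmetry, its first index, say $1$, belongs to one with
probability at least $1/2$. Exchanging the roles of $S$ and $S'$ if
necessary, we may take $1\in S$.

Replacing $Y_1$ by $Y_1-v$ changes the joint distribution by $o(1)$, by (R3).
So with probability at least $1/2-o(1)$ the list $Y_1-v,Y_2,\dots,Y_{2m^2}$
has a $0$-switch $(S,S')$ with $1\in S$. That pair is a $v$-switch of the
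original list.

\smallskip\noindent\emph{Step 2: A starting set with many available switches.}

Fix $t=\lfloor r/(2m^2)\rfloor$ disjoint bundles, and assign types to them in
advance, as evenly as possible. Each type gets at least $r/(3m^4)$ bundles.
In each bundle that contains a switch of its assigned type, choose one such
switch $(S,S')$, and split the bundle into two halves of size $m^2$ with $S$
in one half and $S'$ in the other. Split the other bundles into halves
arbitrarily. All these choices depend only on the bundle concerned.

Form a set $L_0$ by taking one half of each bundle, chosen by an independent
fair coin, together with $\ell-tm^2<m^2$ predetermined indices outside the
bundles. Then $|L_0|=\ell$.

Call a bundle \emph{usable} if it has a chosen switch $(S,S')$ and
$S'\subseteq L_0$. Replacing $S'$ by $S$ then preserves the size of the set
and adds the bundle's type to its sum, with error at most $1/r$. Bundles are
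usable independently, each with probability at least $1/8$. By the Chernoff
bound, w.o.p.\ every type has at least $r/(50m^4)$ usable bundles.

Given the vectors, the coin makes a bundle's expected contribution to
$Y(L_0)$ exactly half of the bundle's total. So its unconditional mean is
$m^2\bar y$, and $\E Y(L_0)=\ell\bar y$. The contributions of the bundles and
of the extra indices are independent. In each coordinate, the squares of the
lengths of their ranges sum to at most $t(m^2K)^2+m^2K^2\le4m^3rs$. By
Hoeffding's inequality, w.o.p.
\[
\|Y(L_0)-\ell\bar y\|\le2m^2\sqrt{rs}.
\]

\smallskip\noindent\emph{Step 3: Correction.}

Assume both conclusions of Step~2. Given any $\Delta$ as in the statement,
let $\Delta'=\ell\bar y+\Delta-Y(L_0)$. Then $\|\Delta'\|\le7m^2\sqrt{rs}$. By
(R1) its coordinates sum to zero, so $\Delta'=\sum_{c\ne a}\Delta'(c)u_c$.
Round each coefficient to a nearest integer. This changes the vector by at
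most $m/2$.

Let $2^J>W/2$ be the largest power of two not exceeding $W$. The absolute
value of each rounded coefficient is a sum of at most
$8m^2\sqrt{rs}/2^J\le16m^4\sqrt r$ copies of $2^J$ and at most one copy of
each smaller power of two. Since $r\ge m^{17}$, we have
$16m^4\sqrt r\le r/(50m^4)$. So there are enough usable bundles of every type
to carry out all the corresponding switches. They lie in different bundles,
and their errors total at most $1$. The resulting set $L$ satisfies
$\|Y(L)-\ell\bar y-\Delta\|\le m/2+1$.

\medskip\noindent\emph{Part 2.} Divide the indices in advance into $k$ blocks
$H_1,\dots,H_k$ of size $r$. W.o.p.\ every block satisfies both part~1
and~\eqref{e:conc}. Let $T=\frac1k\sum_iY_i$. The vectors $Y(H_j)-T$ sum to
zero and have norm at most $5m\sqrt{rs}$. By Theorem~\ref{t:steinitz}, we may
renumber the blocks so that all the vectors
\[
P_j=\sum_{i\le j}\bigl(Y(H_i)-T\bigr)\qquad(0\le j\le k)
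\]
have norm at most $5m^2\sqrt{rs}$. Each has coordinate sum zero, and
$P_0=P_k=0$.

Part~1 holds for all targets simultaneously. So we may choose
$L_j\subseteq H_j$ of size $\ell$ with $Y(L_j)$ within $m$ of
$\ell\bar y-P_{j-1}$. Put $L_{k+1}=L_1$ and
\[
V_j=(H_j-L_j)\cup L_{j+1}.
\]
These sets have size $r$ and partition the indices. Moreover $Y(V_j)$ is
within $2m$ of $Y(H_j)+P_{j-1}-P_j=T$.
\end{proofs}

\subsection{Proof of Theorem~\ref{t:hard}}

\begin{proofs}
Suppose that an efficient algorithm finds a dead heat of at most $r$ groups
with nonnegligible probability. Fix a candidate $b\ne a$, and let
$D=C-\{a,b\}$ and $d=m-2$. Let $q$ be a prime in $[W,2W]$, and let
$\beta=2\sqrt s/m^3$. Then $q\ge\beta m/2$, so Theorem~\ref{t:sis} applies
with $t=d+n$. We will contradict it.

Apply the decomposition~\eqref{e:coins} to each group $i$, writing $U_i$,
$h_{i,c}$, and $B_{i,c}$ for its ingredients. Define $R_i\in\Z^D$ by
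\[
R_i(c)=\lfloor Y_i(c)-Y_i(b)\rfloor
=\lfloor U_i(c)-U_i(b)\rfloor-B_{i,b}+B_{i,c}.
\]
Call the skeletons together with the numbers $B_{i,b}$ the \emph{background}.
Given the background, the entries $R_i(c)$ are independent shifted binomials.

For $B\sim\mathrm{Bin}(h,\frac12)$ and any residue $\xi$, Fourier inversion
over $\Z_q$ gives
\[
\Bigl|\Pr[B\equiv\xi\!\!\pmod q]-\frac1q\Bigr|
\le\max_{1\le j<q}\bigl|\cos(\pi j/q)\bigr|^h\le e^{-h/q^2}.
\]
By~\eqref{e:h}, w.o.p.\ every $h_{i,c}/q^2$ is at least $m^2/8$. For every
such background, the matrix $(R_1,\dots,R_n)\bmod q$ is within total
variation distance $ndq\,e^{-m^2/8}$ of uniform. This distance is negligible.

The reduction receives a uniformly random matrix $(M\mid M')$ over $\Z_q$,
where $M$ is $d\times d$ and $M'$ is $d\times n$. It gives up if $M$ is
singular. The matrix $M$ is invertible with probability
$\prod_{j=1}^d(1-q^{-j})>1/4$, and in that case $A=M^{-1}M'$ is uniform and
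independent of $M$. Index the rows of $A$ by $D$, and build an election as
follows.
\begin{enumerate}
\item Sample the background. Give up if \eqref{e:h} fails in some group.
\item For each $i$ and each $c\in D$, sample $B_{i,c}$ from
$\mathrm{Bin}(h_{i,c},\frac12)$ conditioned on
$R_i(c)\equiv A_{c,i}\pmod q$.
\item For each $i$ and each $c\ne a$, choose uniformly which $B_{i,c}$ of the
$c$-reversible voters of group $i$ put $c$ first. The others put $a$ first.
\end{enumerate}
These steps take polynomial time, with negligible sampling error. In
particular, each distribution in step~2 has at most $s+1$ values, whose
weights are binomial coefficients.

If $A$ were drawn from the true distribution of the residues given the
background, steps 2 and~3 would produce exactly the right conditional
distribution of the votes. That distribution of $A$ is negligibly far from
uniform. So our election is negligibly far from one drawn from the culture,
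and with nonnegligible probability the algorithm returns a dead heat $S$ with
$1\le|S|\le r$.

Let $x\in\{0,1\}^n$ be the indicator vector of $S$, and let
$y=-\sum_{i\in S}R_i\in\Z^D$. Then
\[
My+M'x\equiv M(y+Ax)\equiv0\pmod q ,
\]
and $(y,x)\ne0$ because $S$ is nonempty. Since $S$ is a dead heat and each
rounding loses less than $1$, we have $|y(c)|\le\delta+r$ for every $c\in D$.
The hypothesis $s\ge m^8r^2$ says that $r\le\delta$. Therefore
\[
\|(y,x)\|_2\le d(\delta+r)+r\le2m\delta=\beta .
\]
This contradicts Theorem~\ref{t:sis}.
\end{proofs}

\end{document}
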